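# Sharp Worst-Case Order Bounds for Multidisk $H_\infty$ Synthesis with Bounded Frequency Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how close a controller of order $k$ can come to the optimum of a multidisk $H_\infty$ problem. Consider one plant with $n$ states, $m$ controls and $m$ measurements, whose cost has relative Lipschitz constant $\kappa$ with respect to frequency. For $k\ge n$, a Laguerre expansion of the Youla parameter has relative loss at most $\pi\kappa m/(k-n+m)$. We show that this guarantee is sharp up to an absolute constant when $m$ is large and $k$ is polynomial in $m$. For every $p$, every sufficiently large even $m$ and every $k$ between $m$ and $m^p$, we construct a plant with one state, three channels and $\kappa\le2$ on which every controller of order $k$ has relative loss at least $m/(640k)$. For fixed $\delta>0$ and large $k$, a loss of order $k^{-1-\delta}$ already occurs with $O(\log^2k)$ inputs and outputs. The plants depend on $k$.

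**Keywords:** $H_\infty$ synthesis, multidisk problems, controller order, Youla parametrization, lower bounds, Hankel matrices, expander graphs.

## 1 Introduction

A controller has to meet several specifications at once, and it has to be small enough to implement. With a single $H_\infty$ specification, the order of the plant suffices to approach the optimum [7]. The situation changes for the multidisk problem [2, 4], in which one minimizes

$$f(K)=\max_{i=1,\dots,N}\|T_{w^i\to z^i}(K)\|_\infty. \tag{1}$$

Write $\gamma_k$ for the infimum of $f$ over stabilizing controllers of order at most $k$, and $\gamma_*$ for the infimum over all orders. Our subject is the relative loss $\gamma_k/\gamma_*-1$.

The classical way to minimize (1) expands the Youla parameter in a fixed basis and solves a convex program [3, 12]. It tends to produce large controllers. Better choices of poles have been studied for related problems. For instance, Fisher, Hug and Dörfler [5] obtain a loss $O(k^{-1/2})$ with $k$ simple poles in mixed $H_2/H_\infty$ design. Their constant depends on the optimal solution, which is assumed rational.

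Apkarian and Noll [2] avoid the expansion altogether. They prescribe the order and optimize the controller matrices by nonsmooth descent, so that the poles are free to move. The best that this method, or any successor to it, can achieve is $\gamma_k$. Lower bounds on $\gamma_k$ therefore tell us how much can be gained by giving up the expansion.

The closest negative results that we know are qualitative. Stoustrup and Niemann [14] show that near-optimal decentralized $H_\infty$ controllers need not have bounded order. Megretski [11] gives a diagonal model matching problem, reducible to two scalar disks, whose unique optimum is irrational. On the positive side, Scherer [13] bounds the order independently of the accuracy for nested structures, and mentions multi-objective control as a possible further use of his technique. We know of no published lower bound that matches the rate of a general multidisk design method.

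We prove such a bound, and the method it matches is the elementary one. Our plants have one state, three channels, $m$ controls and $m$ measurements. Their frequency sensitivity, defined in Section 2, is at most 2. They satisfy

$$\frac{m}{640\,k}\ \le\ \frac{\gamma_k}{\gamma_*}-1\ \le\ \frac{2\pi m}{k}. \tag{2}$$

Such a plant exists whenever $m\le k\le m^p$, where $p$ is arbitrary and $m\ge m_0(p)$ is even. The constants do not depend on $p$. The upper bound is achieved with all poles at $s=-1$, while the lower bound allows any poles and any controller structure. At the cost of a factor $k^\delta$, the rate $1/k$ persists when $m$ is only $O(\log^2k)$. These are worst-case statements: the plant is chosen after $k$, and we make no claim about the asymptotic rate for one fixed plant.

Section 2 fixes the setting and proves the upper bound by a classical smoothing argument. Section 3 shows how three channels can force the entries of a controller to be nearly all-pass of prescribed degree. Section 4 controls the errors in this mechanism and proves the lower bounds. Section 5 gives some variants.

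### Notation

We use the variable $\lambda=(1-s)/(1+s)$, which preserves $H_\infty$ norms and McMillan degrees. Thus $RH_\infty$ consists of the real rational functions without poles in $|\lambda|\le1$. Polynomials in $\lambda$ are Laguerre expansions in continuous time and FIR filters in discrete time. The coefficient of $\lambda^j$ in $q$ is $\widehat q(j)$. Averages over the unit circle $\mathbb T$ refer to normalized arc length.

The largest singular value is $\overline\sigma$, and a contraction is a matrix with $\overline\sigma\le1$. The all-ones vector is $\mathbf 1$. For a sequence $d$, put $\nabla_Ld(j)=d_{j+L}-d_j$.

## 2 Multidisk synthesis with bounded order

We work in the standard multichannel setting of [2, Example 1]. There is one stabilizable and detectable plant with $n$ states, $m$ controls, $m$ measurements and $D_{22}=0$. Fix an observer-based Youla parametrization [15]. The stable closed loops are then

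$$T_{w^i\to z^i}=T^i_{11}+T^i_{12}\,Q\,T^i_{21},\qquad Q\in RH_\infty^{m\times m},$$

and a parameter of McMillan degree $k'$ gives a controller of order at most $n+k'$. If the plant is stable and $y$ does not depend on $u$, we take $Q=K$.

For $\lambda\in\mathbb T$ and a constant complex matrix $Q$, let

$$F(\lambda,Q)=\max_i\overline\sigma\big(T^i_{11}(\lambda)+T^i_{12}(\lambda)\,Q\,T^i_{21}(\lambda)\big).$$

The *frequency sensitivity* is the least $\kappa\ge0$ such that

$$F(\lambda,Q)\le(1+\kappa|\lambda-\lambda'|)\max\{F(\lambda',Q),\gamma_*\} \tag{3}$$

for all $\lambda,\lambda'\in\mathbb T$ and all $Q$. It is finite if $\gamma_*>0$ and some channel has $T^i_{12}$ injective and $T^i_{21}$ surjective on $\mathbb T$. Indeed, the maximum in (3) is then at least a positive multiple of $1+\overline\sigma(Q)$.

**Proposition 2.1** *Suppose $\kappa<\infty$. The infimum of $f$ over polynomial Youla parameters of degree at most $\ell$ is at most $(1+\pi\kappa/(\ell+2))\gamma_*$. Consequently, for $k\ge n$,*

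$$\gamma_k\le\Big(1+\frac{\pi\kappa m}{k-n+m}\Big)\gamma_*. \tag{4}$$

**Proof.** We use the Fejér–Korovkin kernel [10],

$$\Phi(\zeta)=\frac2{\ell+2}\Big|\sum_{j=0}^{\ell}\sin\frac{(j+1)\pi}{\ell+2}\,\zeta^j\Big|^2 .$$

It is an even nonnegative trigonometric polynomial of degree $\ell$, with mean 1 and first Fourier coefficient $\cos(\pi/(\ell+2))$. By the Cauchy–Schwarz inequality,

$$\int_{\mathbb T}|1-\zeta|\,\Phi(\zeta)\le\Big(2-2\cos\frac{\pi}{\ell+2}\Big)^{1/2}\le\frac\pi{\ell+2}.$$

Let $Q\in RH_\infty^{m\times m}$ have cost $\gamma$. Then $Q_\ell(\lambda)=\int_{\mathbb T}Q(\lambda\zeta)\Phi(\zeta)$ is a real matrix polynomial of degree at most $\ell$. Convexity of $F(\lambda,\cdot)$ and (3) give

$$F(\lambda,Q_\ell(\lambda))\le\gamma\int_{\mathbb T}(1+\kappa|1-\zeta|)\Phi(\zeta)\le\Big(1+\frac{\pi\kappa}{\ell+2}\Big)\gamma .$$

Now let $\gamma\to\gamma_*$. The McMillan degree of $Q_\ell$ is at most $m\ell$, so the choice $\ell=\lfloor(k-n)/m\rfloor$ proves (4). ■

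Our examples will belong to the class $\mathcal P_m$ of plants with the following properties:

- There are one state, three channels, $m$ controls and $m$ measurements.
- Each $w^i$ and each $z^i$ has dimension at most $m$.
- The sensitivity satisfies $\kappa\le2$, and $\gamma_*=1$.

By (4), every plant in $\mathcal P_m$ has $\gamma_k\le1+2\pi m/k$ for all $k\ge1$.

## 3 Norm constraints that force high order

We first describe constraints on scalar functions $q_j\in RH_\infty$, $j\ge0$, with $q_0=1$. All of them are satisfied by $q_j=\lambda^j$. We then realize them in a plant.

### 3.1 Tests and schemes

A *test* consists of a real $n_1\times n_2$ contraction $H$, nonnegative integer offsets $\alpha_1,\dots,\alpha_{n_1}$ and $\beta_1,\dots,\beta_{n_2}$, and two nonnegative integer steps $L,L'$. Let $H[j]$ be the matrix with entries $H_{ab}\,q_{\alpha_a+\beta_b+j}$. The matrix of the test is

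$$G(q)=\begin{bmatrix}-\frac12H[L+L']&\frac12H[L']&\frac1{\sqrt2}q_{L'}I_{n_1}\\[3pt] \frac12H[L]&-\frac12H[0]&\frac1{\sqrt2}q_0I_{n_1}\\[3pt] \frac1{\sqrt2}q_LI_{n_2}&\frac1{\sqrt2}q_0I_{n_2}&0\end{bmatrix}. \tag{5}$$

It contains at most $8n_1n_2$ occurrences of the unknowns. We call $8n_1n_2$ the size of the test. A *scalar test at $j$* has $n_1=n_2=1$, $H=1$ and $\alpha_1+\beta_1=j$.

A *scheme* $\Sigma$ consists of finitely many tests, possibly none, and a probability distribution $v$ with finite support in the nonnegative integers. Its size $|\Sigma|$ is the sum of the sizes of its tests, plus $2|\operatorname{supp}v|$.

For $\eta>0$, a family $q$ is *$\eta$-admissible* if $\|G(q)\|_\infty\le1+\eta$ for every test, and

$$\sum_jv_j\,|q_{j+1}(\lambda)-\lambda q_j(\lambda)|^2\le4\eta^2\qquad(\lambda\in\mathbb T). \tag{6}$$

We measure the errors of such a family by

$$d_j=1-\widehat{q_j}(j),\qquad e_j=d_j+2\eta .$$

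In particular $d_0=0$.

**Lemma 3.1** *For $q_j=\lambda^j$, every test matrix is a contraction on $\mathbb T$. For an $\eta$-admissible family, every test of the scheme gives $e_L,e_{L'}\ge0$ and*

$$\frac1{\sqrt{n_1n_2}}\Big|\sum_{a,b}H_{ab}\,\nabla_L\nabla_{L'}d(\alpha_a+\beta_b)\Big|\le4\sqrt{e_Le_{L'}}. \tag{7}$$

*Moreover,*

$$\sum_jv_j\,(\nabla_1d(j))^2\le4\eta^2. \tag{8}$$

**Proof.** Let $G_0$ be the matrix (5) with every $q_j$ equal to 1. For $x=(x_1,x_2,x_3)$,

$$|G_0x|^2=\tfrac12|H(x_1-x_2)|^2+|x_3|^2+\tfrac12|x_1+x_2|^2\le|x|^2 .$$

Give the rows in the three blocks the exponents $\alpha_a+L'$, $\alpha_a$ and $-\beta_b$. Give the columns the exponents $\beta_b+L$, $\beta_b$ and $-\alpha_a$. Wherever $q_j$ occurs in (5), $j$ is the sum of the row and column exponents. For $q_j=\lambda^j$, the matrix $G(q)$ is therefore $G_0$ multiplied on both sides by diagonal unitary matrices. This proves the first claim.

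For an admissible family, multiply $G(q)$ by the inverses of these unitary matrices and average over $\mathbb T$. The result is the real matrix $\widetilde G$ obtained by replacing each $q_j$ by $1-d_j$, and $\overline\sigma(\widetilde G)\le1+\eta$. Let $u_i=\mathbf 1/\sqrt{n_i}\in\mathbb R^{n_i}$. For real $c,c'$ put

$$y=(c'u_1,\ c'u_1,\ \sqrt2\,cu_2),\qquad x=(cu_2,\ cu_2,\ \sqrt2\,c'u_1).$$

Both vectors have squared length $2c^2+2c'^2$. If $Z$ denotes the left side of (7) without the absolute value, then

$$y^T\widetilde Gx=\tfrac12cc'Z+c^2(2-d_L)+c'^2(2-d_{L'}).$$

Hence $\frac12cc'Z\le c^2e_L+c'^2e_{L'}$ for all $c,c'$. This gives $e_L,e_{L'}\ge0$ and (7).

Finally, average the vector with entries $\sqrt{v_j}\,\lambda^{-j-1}(q_{j+1}-\lambda q_j)$ over $\mathbb T$. The average has entries $-\sqrt{v_j}\,\nabla_1d(j)$, and its length is at most $2\eta$ by (6). ■

### 3.2 Realization with three channels and one state

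Static channels can penalize selected entries of a controller, as suggested in [2, Example 3]. We use two such channels to make the controller almost diagonal. The third carries the scheme.

**Proposition 3.2** *Let $\Sigma$ be a scheme, let $M\ge1$ be an integer, and let $0<\varepsilon\le1/8$. Suppose that every $2\varepsilon$-admissible family has $d_M\le1/2$. Then for every even $m\ge4|\Sigma|$ there is a plant in $\mathcal P_m$ with $\gamma_k\ge1+\varepsilon$ for all $k\le mM/8$.*

**Proof.** *Step 1: the plant.* Note that $m\ge8$, and put $r=m/2$. Let $g(q)$ be the row vector with entries $\sqrt{v_j}\,(q_{j+1}-\lambda q_j)$, $j\in\operatorname{supp}v$. Let $\mathcal G(q)$ be the block diagonal matrix formed by the test matrices and one further block

$$\begin{bmatrix}1&g(q)\\0&I\end{bmatrix}. \tag{9}$$

The norm of (9) is at least $1+|g|/2$. For $g\ne0$, this follows by evaluating its quadratic form at the unit vector $(1,g^H/|g|)/\sqrt2$. Therefore

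$$\|\mathcal G(q)\|_\infty\le1+\eta\quad\Longrightarrow\quad q\text{ is }\eta\text{-admissible}. \tag{10}$$

Replace each occurrence of a $q_j$ in $\mathcal G$, including $q_0$, by a separate unknown $x_a$ with label $j(a)=j$. This uses at most $m/4$ unknowns. Add *spare* unknowns with label $M$ until there are $r$ in all. At least $m/4$ are spare.

The resulting matrix can be written as

$$E_1+U_1(\lambda)\operatorname{diag}(x)V_1,$$

with $E_1$ and $V_1$ constant. Column $a$ of $U_1$ has a single entry, the coefficient of $x_a$, whose modulus on $\mathbb T$ is at most 1. Row $a$ of $V_1$ is a coordinate vector. Both are zero for spare unknowns. Only one row of $U_1$ depends on $\lambda$, namely the row containing $g$.

Given $x$, define $q_0=1$. For $j\ge1$, let $q_j$ be the first unknown with label $j$, or zero if there is none. We then have an identity of row vectors

$$(x_a-q_{j(a)})_{a=1}^r=\mathbf 1^T\operatorname{diag}(x)V_0-c^T .$$

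Here $c$ is the indicator vector of the label 0, and each column of $V_0$ has at most two nonzero entries, equal to $\pm1$. In particular $\overline\sigma(V_0)\le\sqrt m$. Set

$$\tau=2m/\varepsilon,\qquad E_2=-\tau c^T,\qquad U_2=\tau m\mathbf 1^T,\qquad V_2=V_0/m .$$

Let $E=\operatorname{diag}(E_1,E_2)$, $U=\operatorname{diag}(U_1,U_2)$ and $V=\operatorname{diag}(V_1,V_2)$. Then $\|U\|_\infty\le\tau m\sqrt r$ and $\overline\sigma(V)\le\sqrt r$. Finally put

$$W=1+\frac{4\tau m^2}{\varepsilon},\qquad D=\operatorname{diag}(W,W^2,\dots,W^m),\qquad R=\frac1{\sqrt2}\begin{bmatrix}I_r&I_r\\I_r&-I_r\end{bmatrix}.$$

The plant is

$$\begin{aligned}z^1&=Du,\qquad z^2=D^{-1}u,\qquad z^3=Ew^3+U(\lambda)Ru,\\ y&=D^{-1}w^1+Dw^2+RVw^3 .\end{aligned}$$

Since $U$ is affine in $\lambda=-1+2/(s+1)$ and has one nonconstant row, one state suffices. The plant is stable and $y$ does not depend on $u$, so the stabilizing controllers are exactly the stable ones. The channels are

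$$T_1=DKD^{-1},\qquad T_2=D^{-1}KD,\qquad T_3=E+URKRV .$$

The matrix $T_3$ has at most $m/4+1$ rows and $3m/4$ columns.

For a diagonal controller $\operatorname{diag}(X,Y)$ with blocks of size $r$, write $X_\pm=(X\pm Y)/2$. Then

$$T_3=\begin{bmatrix}E_1+U_1X_+V_1&U_1X_-V_2\\U_2X_-V_1&E_2+U_2X_+V_2\end{bmatrix}. \tag{11}$$

If $X_+=\operatorname{diag}(x)$, the lower right block is the row $\tau(x_a-q_{j(a)})_a$.

*Step 2: the optimal value.* Take $X=Y=\operatorname{diag}(\lambda^{j(a)})$. By Lemma 3.1 and (11), this controller has cost at most 1. On the other hand, the upper left entry of (9) equals 1 for every $K$, because the corresponding column of $V$ is zero. Thus $\gamma_*=1$.

*Step 3: the sensitivity.* Let $Q$ be a constant matrix with diagonal part $Q^d$. Fix $\lambda'\in\mathbb T$ and write $F=F(\lambda',Q)$. The first two channels give $|Q_{ab}|\le W^{-|a-b|}F$. Summing over the diagonals, we get

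$$\overline\sigma(Q^d)\le F,\qquad\overline\sigma(Q-Q^d)\le\frac{2F}{W-1}. \tag{12}$$

Let $U'$ and $U_1'$ be the coefficients of $\lambda$ in $U$ and $U_1$. Each has one nonzero row, whose nonzero entries are $-\sqrt{v_j}$. Each therefore has norm 1.

Write $Q^d=\operatorname{diag}(X,Y)$. By (11), the only blocks of $U'RQ^dRV$ that can be nonzero are $U_1'X_+V_1$ and $U_1'X_-V_2$. The first has one nonzero row, with one entry of modulus at most $\sqrt{v_j}F$ for each $j$. Its norm is at most $F$. The second has norm at most $F/\sqrt m$. Hence

$$\overline\sigma(U'RQRV)\le\Big(1+\frac1{\sqrt m}+\frac{2\sqrt r}{W-1}\Big)F\le2F .$$

Changing $\lambda'$ to $\lambda$ changes the third channel by $(\lambda-\lambda')U'RQRV$ and leaves the other two unchanged. So $\kappa\le2$, and the plant belongs to $\mathcal P_m$.

*Step 4: near-optimal controllers.* Let $K$ be stable of order at most $k$, with $f(K)\le1+\varepsilon$. Applying (12) at each frequency gives $\|K\|_\infty\le5/4$ and

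$$\|T_3(K)-T_3(K^d)\|_\infty\le\tau mr\,\frac{2(1+\varepsilon)}{W-1}\le\frac\varepsilon2 .$$

Thus $\|T_3(K^d)\|_\infty\le1+3\varepsilon/2\le2$.

Put $x_a=(K_{aa}+K_{a+r,a+r})/2$, and define $q$ from $x$ as in Step 1. The lower right block of (11) gives

$$\|x_a-q_{j(a)}\|_\infty\le2/\tau=\varepsilon/m .$$

Replacing every $x_a$ by $q_{j(a)}$ changes the upper left block by at most $r\varepsilon/m=\varepsilon/2$. Therefore $\|\mathcal G(q)\|_\infty\le1+2\varepsilon$. By (10) and the hypothesis, $d_M\le1/2$. Every spare unknown consequently satisfies

$$\widehat{x_a}(M)\ge\frac12-\frac\varepsilon m\ge\frac5{12}.$$

*Step 5: the order.* Let $K'$ be the principal submatrix of $K$ with indices $a$ and $a+r$, where $a$ runs through the spare unknowns. Then $\operatorname{Tr}\widehat{K'}(M)\ge5m/24$.

The block Hankel matrix $\big(\widehat{K'}(i+j-1)\big)_{i,j=1}^M$ has rank at most $k$ and norm at most $\|K\|_\infty\le5/4$. Reversing the order of its block columns produces a matrix with trace $M\operatorname{Tr}\widehat{K'}(M)$. A trace is at most the rank times the norm, so $5mM/24\le5k/4$. Hence $k\ge mM/6$.

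It follows that every stabilizing controller of order at most $mM/8$ has cost greater than $1+\varepsilon$. ■

## 4 Lower bounds

To match (4), we need a small scheme that guarantees $d_M=O(\eta M)$. Two examples show where the difficulty lies.

**Example 1.** *A full chain.* Use no tests, and let $v$ be uniform on $\{0,\dots,M-1\}$. Then (8) and the Cauchy–Schwarz inequality give $d_M\le2\eta M$. This is the desired estimate, but the size is $2M$. Proposition 3.2 then reaches only orders $k=O(m^2)$. ■

**Example 2.** *Repeated squaring.* One might concentrate $v$ at 0, so that (6) says $q_1\approx\lambda$, and produce high powers by tests alone. No choice of tests makes this work. Let $\Phi$ be the kernel of Proposition 2.1 with $\ell=M-1$, and put $q_j(\lambda)=\int_{\mathbb T}(\lambda\zeta)^j\Phi(\zeta)$. By convexity every test matrix is a contraction, and (6) holds with $\eta=O(M^{-2})$. Yet $d_M=1$. Such a scheme can detect only a loss of order $M^{-2}$. ■

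We must therefore impose $q_{j+1}\approx\lambda q_j$ on a sparse set of indices, and use the tests to show that this sample represents the whole chain. Introduce the slopes $\sigma_L(j)=\nabla_Ld(j)/L$. They satisfy

$$\sigma_{2L}(j)-\sigma_L(j)=\frac{\nabla_L^2d(j)}{2L}. \tag{13}$$

Summing this identity over dyadic scales is a familiar device from Zygmund's theory of smooth functions [16].

### 4.1 Sampling on arithmetic progressions

**Lemma 4.1** *Fix $0<\delta\le1$. For every sufficiently large $M=2^\Lambda$ there are $O_\delta(\Lambda^2)$ scalar tests and a set $\mathcal L$ of $O_\delta(\Lambda)$ nonnegative integers with the following property. If a scheme contains these tests and has $v_j\ge1/(2|\mathcal L|)$ on $\mathcal L$, then every $\eta$-admissible family satisfies*

$$0\le e_L\le\eta M^\delta L\qquad(L=1,2,4,\dots,M). \tag{14}$$

**Proof.** Put $\theta=2^{\delta/2}$, and choose an integer $t\ge1$ with $\theta^t(\theta-1)\ge2$. Let

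$$\mathcal L=\{b2^l:\ 0\le b<2^t,\ 0\le l\le\Lambda\}.$$

At every $j\in\mathcal L$, use the scalar tests with $L=L'=2^i$ for $0\le i\le\Lambda$.

Write $a_i=e_{2^i}/2^i\ge0$ and $\chi=2\eta\sqrt{2|\mathcal L|}$. By (8), $|\sigma_1(j)|\le\chi$ on $\mathcal L$. By (7) and (13),

$$\sigma_{2^l}(j)\le\chi+2\sum_{0\le i<l}a_i\qquad(j\in\mathcal L,\ 0\le l\le\Lambda).$$

Put $l'=\max(l-t,0)$. The number $d_{2^l}/2^l$ is the mean of the slopes $\sigma_{2^{l'}}(b2^{l'})$ over $0\le b<2^{l-l'}$. All these base points lie in $\mathcal L$. Since $2\eta\le\chi$, we obtain

$$a_l\le2\chi+2\sum_{0\le i<l-t}a_i .$$

We claim that $a_l\le2\chi\theta^l$. This is clear for $l\le t$. For $l>t$, induction gives

$$a_l\le2\chi\Big(1+2\,\frac{\theta^{l-t}-1}{\theta-1}\Big)\le2\chi\,\frac{2\theta^{l-t}}{\theta-1}\le2\chi\theta^l .$$

Thus $a_l\le4\sqrt{2|\mathcal L|}\,\eta M^{\delta/2}$, which is at most $\eta M^\delta$ for large $M$. ■

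This already determines the exponent of $k$.

**Theorem 4.2** *Fix $0<\delta\le1$. For every sufficiently large $k$ there are $m=O_\delta(\log^2k)$ and a plant in $\mathcal P_m$ such that*

$$\frac1{16\,k^{1+\delta}}\le\gamma_k-1\le\frac{2\pi m}k .$$

**Proof.** Choose a power of two $M$ with $k\le M<2k$. Let $\Sigma$ consist of the tests of Lemma 4.1 and the uniform distribution on $\mathcal L$. Put $m=4|\Sigma|$ and $\varepsilon=M^{-1-\delta}/4$.

By (14), every $2\varepsilon$-admissible family has $d_M\le e_M\le1/2$. Since $k\le M\le mM/8$, Proposition 3.2 gives $\gamma_k-1\ge\varepsilon\ge k^{-1-\delta}/16$. The upper bound is (4). ■

In particular, for $a>1$ there is no bound $\gamma_k-1\le C(m)k^{-a}$ valid on all the classes $\mathcal P_m$ with $C(m)$ polynomial, or even with $C(m)=\exp(o(\sqrt m))$.

### 4.2 Sampling along expander walks

The factor $M^\delta$ in (14) comes from bounding each second difference separately. To remove it, we choose a sample on which these differences cancel at every scale.

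Small sets with small Fourier coefficients are a classical subject [1]. Our sample uses the idea of replacing independent choices by steps in an expander graph, as in Impagliazzo, Nisan and Wigderson [9]. The additional task here is to deduce the cancellation from a small collection of tests.

We need one external result. For each perfect square $B$, the Margulis graph is an undirected 8-regular multigraph on $B$ vertices whose second largest adjacency eigenvalue is at most $5\sqrt2$; see [6] and [8, Theorem 8.2].

Add $8I$ to its adjacency matrix and divide by 16. The nontrivial eigenvalues then lie between 0 and $(8+5\sqrt2)/16<16^{-1/50}$. By taking powers we obtain, for each power $\Delta$ of 16, a $\Delta$-regular multigraph whose symmetric transition matrix $\Pi$ satisfies

$$\overline\sigma\big(\Pi-B^{-1}\mathbf 1\mathbf 1^T\big)\le\Delta^{-1/50}. \tag{15}$$

**Proposition 4.3** *For every integer $p\ge1$ there is $M_0$ with the following property. For every power of two $M\ge M_0$ there is a scheme of size at most $M^{1/p}/64$ for which every $\eta$-admissible family satisfies $d_M\le10\eta M$.*

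**Proof.** Put $h=7p$ and write $M=2^\Lambda$. Let $B$ be the largest power of four with $B^{h+1}\le M$, so that

$$B\le M/B^h<4^{h+1}B .$$

Let $\Delta$ be the largest power of 16 not exceeding $B^{1/h}$. Take the graph above with vertex set $\{0,\dots,B-1\}$. The norm in (15) is at most

$$\varrho=2B^{-1/(50h)}.$$

Throughout the proof, implied constants and the meaning of "large $M$" depend only on $p$. We add tests as they are needed. None of them depends on $q$ or $\eta$.

*Step 1: the sample.* Let $\xi_0,\dots,\xi_{h-1}$ be a random walk on the graph, started at a uniform vertex. Let $\xi_h$ be independent of the walk and uniform on $\{0,\dots,M/B^h-1\}$. Put

$$S=\sum_{i=0}^{h-1}\xi_iB^i,\qquad J=S+\xi_hB^h .$$

Since $\Delta^h\le B$, the variable $S$ has at most $B^2$ values, and $J$ has $O(B^3)$.

Include the tests of Lemma 4.1 with $\delta=1/(100h(h+1))$. Let $v$ be the mean of the law of $J$ and the uniform distribution on $\mathcal L$. Then (14) holds, and

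$$M^\delta\le(4B)^{1/(100h)}. \tag{16}$$

Write $A=\eta M^\delta$. From (8) we also have

$$|\mathbb E\,\sigma_1(J)|\le\sqrt8\,\eta\le3\eta . \tag{17}$$

*Step 2: cutting the walk.* To *cut* the walk at $i$, where $1\le i\le h-1$, means to draw $\xi_i$ uniformly and independently of its predecessors, and to continue the process from there. Fix a power of two $L<B^h$, and suppose that at most two cuts have been made. We construct one test, of size $O(B^6)$, which ensures that a further cut changes $\mathbb E\,\nabla_L^2d(J)$ by at most $4\varrho e_L$.

Let the new cut be at $i$. List the equally likely sequences of choices, of starting vertices and of edges, that generate $(\xi_0,\dots,\xi_{i-1})$. Index them by $a=1,\dots,n_1$. Likewise index by $b=1,\dots,n_2$ the equally likely choices that generate $(\xi_i,\dots,\xi_h)$ with $\xi_i$ uniform. Together these lists involve at most four starting vertices, fewer than $h$ edges, and $\xi_h$. Hence

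$$n_1n_2\le B^4\Delta^h\,M/B^h=O(B^6).$$

Let $\alpha_a$ and $\beta_b$ be the contributions of the two parts to $J$.

After the cut, the pair $(a,b)$ has probability $1/(n_1n_2)$. Before the cut, it has probability

$$\frac{B}{n_1n_2}\,\Pi\big(\xi_{i-1}(a),\xi_i(b)\big).$$

Define

$$H_{ab}=\frac{B}{\varrho\sqrt{n_1n_2}}\Big(\Pi\big(\xi_{i-1}(a),\xi_i(b)\big)-\frac1B\Big).$$

Every vertex occurs $n_1/B$ times as $\xi_{i-1}(a)$ and $n_2/B$ times as $\xi_i(b)$. Up to permutations, the matrix in parentheses is therefore the Kronecker product of the matrix in (15) with an all-ones matrix of norm $\sqrt{n_1n_2}/B$. So $H$ is a contraction.

Include the test with this $H$, these offsets and $L'=L$. The two expectations differ by

$$\frac{\varrho}{\sqrt{n_1n_2}}\sum_{a,b}H_{ab}\,\nabla_L^2d(\alpha_a+\beta_b),$$

whose modulus is at most $4\varrho e_L$ by (7).

*Step 3: cancellation at each scale.* For each power of two $L<B^h$, choose $i$ with $B^i\le L<B^{i+1}$. Cut the original walk successively at those of $i,i+1,i+2$ that lie between 1 and $h-1$. Include the corresponding tests from Step 2.

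After these cuts, $\xi_i$ and $\xi_{i+1}$ are uniform, and they are independent of each other and of the remaining digits. In particular, the binary digits of $J$ with place values $L,2L,\dots,BL/2$ are fair, mutually independent, and independent of its other binary digits. Thus the modified $J$ has the form $J'+\xi L$, where $\xi$ is uniform on $\{0,\dots,B-1\}$ and independent of $J'$.

At each of the $O(B^6)$ values $j$ of $J'$, include the scalar test with steps $L$ and $BL$. Since $BL\le M$, telescoping together with (7) and (14) gives

$$\Big|\frac1B\sum_{b=0}^{B-1}\nabla_L^2d(j+bL)\Big|=\frac{|\nabla_L\nabla_{BL}d(j)|}B\le\frac{4\sqrt{e_Le_{BL}}}B\le\frac{4AL}{\sqrt B}.$$

There were at most three cuts. For the original $J$ we conclude that

$$|\mathbb E\,\nabla_L^2d(J)|\le(12\varrho+4B^{-1/2})AL .$$

Now sum (13) over $L=1,2,4,\dots,B^h/2$ and use (17):

$$\mathbb E\,\sigma_{B^h}(J)\le3\eta+\Lambda M^\delta(6\varrho+2B^{-1/2})\eta .$$

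By (16), and because $\Lambda=O(\log B)$, the right side is at most $4\eta$ for large $M$. On the left, the average over $\xi_h$ telescopes. We obtain

$$\mathbb E\,(d_{S+M}-d_S)\le4\eta M . \tag{18}$$

*Step 4: removing the offset.* A scalar test at 0 with steps $j,j'$ gives

$$|d_{j+j'}-d_j-d_{j'}|\le4\sqrt{e_je_{j'}}, \tag{19}$$

and hence $e_{j+j'}\le(\sqrt{e_j}+2\sqrt{e_{j'}})^2$.

Build each nonzero value $j$ of $S$ by adding the terms of its binary expansion one at a time, and include the test (19) for each addition. By (14),

$$e_j\le\Big(2\sum_{1\le2^i<B^h}\sqrt{A2^i}\Big)^2\le25AB^h .$$

The final bound also holds for $e_0=2\eta$.

For every value $j$ of $S$, include also the test (19) with $j'=M$. Since $4\sqrt{e_je_M}\le8e_j+e_M/2$, it gives

$$d_M\le d_{j+M}-d_j+8e_j+e_M/2 .$$

Take expectations and use (18):

$$\frac{e_M}2\le4\eta M+200AB^h+2\eta\le\eta M\Big(4+\frac{200M^\delta}B+\frac2M\Big).$$

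By (16), this is at most $5\eta M$ for large $M$. Therefore $d_M\le e_M\le10\eta M$.

*Step 5: the size.* Step 1 contributes $O(\Lambda^2+B^3)$. Steps 2 and 3 contribute $O(\Lambda B^6)$, and Step 4 contributes $O(\Lambda B^2)$. Since $B^6\le M^{6/(7p+1)}$, the total is at most $M^{1/p}/64$ for large $M$. ■

We can now prove the main result.

**Theorem 4.4** *For every integer $p\ge1$ there is $m_0$ such that the following holds. For every even $m\ge m_0$ and every integer $k$ with $m\le k\le m^p$, some plant in $\mathcal P_m$ satisfies*

$$\gamma_k-1\ge\frac m{640\,k},$$

*while every plant in $\mathcal P_m$ satisfies $\gamma_k-1\le2\pi m/k$.*

**Proof.** Take $M_0$ from Proposition 4.3 and put $m_0=8M_0$. Let $M$ be the power of two with $8k/m\le M<16k/m$.

If $M\ge M_0$, use the scheme of Proposition 4.3. Its size is at most $(16m^p)^{1/p}/64\le m/4$. If $M<M_0$, use the scheme of Example 1, whose size is $2M\le m/4$. In both cases every $\eta$-admissible family has $d_M\le10\eta M$.

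Proposition 3.2 therefore applies with $\varepsilon=1/(40M)$. Since $k\le mM/8$, it gives

$$\gamma_k-1\ge\frac1{40M}\ge\frac m{640\,k}.$$

The upper bound is (4). ■

**Remark.** On the plants of Theorem 4.4, an optimal controller exists and is rational. The obstruction is therefore different from the irrationality found in [11]. It also has nothing to do with local minima, since $\gamma_k$ is the global infimum at order $k$.

## 5 Variants of the construction

Throughout this section, $p$ and $m$ are as in Theorem 4.4.

**Example 3.** *Dependence on the sensitivity.* For an integer $\nu\ge1$, replace $\lambda$ by $\lambda^\nu$ in the plant. It then has $\nu$ states, $\gamma_*=1$ and $\kappa\le2\nu$. Make the same replacement in (6), and define $d_j=1-\widehat{q_j}(\nu j)$. Lemma 3.1 holds with all exponents multiplied by $\nu$, and the estimates on $d$ in Section 4 are unchanged. The Hankel matrix in Proposition 3.2 now has $\nu M$ block rows, so the conclusion of that proposition holds for $k\le\nu mM/8$.

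For $\nu m\le k\le\nu m^p$, choose the power of two $M$ with $8k/(\nu m)\le M<16k/(\nu m)$. This gives a plant with

$$\frac{\nu m}{640\,k}\le\gamma_k-1\le\frac{4\pi\nu m}k .$$

So the linear dependence on $\kappa$ in (4) is also necessary, if the number of states may grow with $\kappa$. ■

**Example 4.** *Decentralized control.* The optimal controller in Proposition 3.2 is diagonal, and the smoothing in Proposition 2.1 keeps it diagonal. For diagonal controllers the first two channels both equal $K$. Hence (2) also holds for the problem of minimizing $\max\{\|K\|_\infty,\|T_3(K)\|_\infty\}$ over diagonal controllers. ■

**Example 5.** *Weights of polynomial size.* The weight $D$ has very large entries. They can be avoided by using $O(\log m)$ channels. Replace the first two channels by the channel $K$ and the channels $mWK_{I,I^c}$. Here $I$ runs through the sets of indices on which one binary digit has a prescribed value, and $K_{I,I^c}$ is the corresponding submatrix.

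Every off-diagonal entry occurs in one of these submatrices, so (12) still holds. The rest of the proof is unchanged. Thus (2) holds with $O(\log m)$ channels and all plant coefficients bounded by a fixed polynomial in $k$. ■

## 6 Conclusion

We have determined, up to an absolute constant, the worst loss caused by limiting the controller order for plants with one state, three channels and frequency sensitivity at most 2. For large even $m$ and $m\le k\le m^p$, this loss is of order $m/k$. A fixed Laguerre basis achieves that rate. Direct optimization of the controller may do much better on a particular plant, but over this class it can improve the guarantee only by a constant factor. The exponent of $k$ cannot be improved even when the signal dimensions are $O(\log^2k)$.

Our constructions use three channels and signal dimensions that grow with $k$. They do not determine the rate for two channels with an unstructured controller, for fixed signal dimensions, or for a single fixed plant.

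## References

[1] M. Ajtai, H. Iwaniec, J. Komlós, J. Pintz, and E. Szemerédi, *Construction of a thin set with small Fourier coefficients*, Bull. London Math. Soc., 22 (1990), pp. 583–590.

[2] P. Apkarian and D. Noll, *Nonsmooth optimization for multidisk $H_\infty$ synthesis*, European J. Control, 12 (2006), pp. 229–244.

[3] S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*, Prentice-Hall, 1991.

[4] H. Dym, J. W. Helton, and O. Merino, *Multidisk problems in $H_\infty$ optimization: a method for analyzing numerical algorithms*, Indiana Univ. Math. J., 51 (2002), pp. 1111–1160.

[5] M. W. Fisher, G. Hug, and F. Dörfler, *Approximation by simple poles – Part II: System level synthesis beyond finite impulse response*, arXiv:2203.16765.

[6] O. Gabber and Z. Galil, *Explicit constructions of linear-sized superconcentrators*, J. Comput. System Sci., 22 (1981), pp. 407–420.

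[7] P. Gahinet and P. Apkarian, *A linear matrix inequality approach to $H_\infty$ control*, Int. J. Robust and Nonlinear Control, 4 (1994), pp. 421–448.

[8] S. Hoory, N. Linial, and A. Wigderson, *Expander graphs and their applications*, Bull. Amer. Math. Soc., 43 (2006), pp. 439–561.

[9] R. Impagliazzo, N. Nisan, and A. Wigderson, *Pseudorandomness for network algorithms*, in Proc. 26th ACM Symposium on Theory of Computing, 1994, pp. 356–364.

[10] P. P. Korovkin, *Linear Operators and Approximation Theory*, Hindustan Publishing Corp., Delhi, 1960.

[11] A. Megretski, *H-Infinity optimal decentralized matching model is not always rational*, arXiv:1305.5856.

[12] C. W. Scherer, *An efficient solution to multi-objective control problems with LMI objectives*, Syst. Control Letters, 40 (2000), pp. 43–57.

[13] C. W. Scherer, *Structured $H_\infty$-optimal control for nested interconnections: a state-space solution*, arXiv:1305.1746.

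[14] J. Stoustrup and H. H. Niemann, *Dynamical orders of decentralized $H_\infty$ controllers*, IMA J. Math. Control Inform., 16 (1999), pp. 299–308.

[15] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[16] A. Zygmund, *Smooth functions*, Duke Math. J., 12 (1945), pp. 47–76.
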